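\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sLeq}[1]{\stackrel{\mathrm{(#1)}}{\leq}}

\begin{document}

\title{Universal Shannon Ciphers under Side-Channel Attacks:
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the universal coding theorem of Oohama and Santoso (2023)
for a Shannon cipher whose adversary stores a rate-limited function of
a noisy copy of the key. As printed, the theorem asks one deterministic
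cipher to resist all such functions. In this form it is false: it fails
for a noiseless side channel. The original argument fixes the
adversary's function before choosing the cipher. For that order of
quantifiers we give a short self-contained proof, with a secrecy
exponent at least twice the printed one. The cipher is universal over
the plaintext distribution, the key distribution and the side channel.
The proof rests on one hashing estimate and one change of measure. We
also prove the printed bounds in the printed order of quantifiers,
whenever the secrecy exponent is at most half the order-two Arimoto
conditional entropy of the key given the side-channel output.
\end{abstract}

\section{Introduction}

We consider universal source encryption when information on the key
leaks through a side channel. The adversary observes the key through a
memoryless channel and stores a rate-limited encoding of the output.
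Santoso and Oohama \cite{SO19} analyzed the one-time pad in this model,
and Oohama and Santoso \cite{OS22} treated general ciphers. These works
relate secrecy to the strong converse for one helper source coding
\cite{O19}, a connection which goes back to Watanabe and Oohama
\cite{WO12}.

The main theorem of Oohama and Santoso \cite[Theorem~3]{OS23} gives a
secrecy exponent $G$ for a cipher designed without knowledge of any of
the distributions. Its proof conditions on the joint type of the key
and the observation. It then removes the conditioning by an information
spectrum lemma involving six events, and appeals to an adaptation of
the recursive method of \cite{O19}. Their later universal coding
theorem \cite{OS26} concerns ciphers without a side channel.

The theorem cannot be proved exactly as printed. It bounds a maximum
over the adversary's encoders, whereas its proof selects the cipher
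after one encoder has been fixed. Proposition~\ref{pro:counter} below
is a counterexample to the printed statement. We prove two theorems in
its place.
\begin{itemize}
\item Theorem~\ref{th:main} has the order of quantifiers of the
original argument. For each encoder, one cipher works for all
distributions, with an exponent $F^*\geq 2G$ and a smaller prefactor.
\item Theorem~\ref{th:all} has the printed order. One cipher works for
all encoders and all distributions, with exponent $\min\{F^*/2,B\}$.
Here $B$ is positive exactly when the side-channel output does not
determine the key. The printed bound follows whenever $G\leq B$.
\end{itemize}

The simplification comes from one observation. Hashing bounds the
leakage on a type class by the conditional mean of a weight $w\geq0$,
which is a fractional list of at most $\e^{nR}$ keys chosen from the
adversary's message. We bound the mean of \emph{every} such list under
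the true product distribution. Conditioning on the type $T$ is then
removed by
\[
\Pr\{T=t\}\,\E[w\mid T=t]\leq \E[w].
\]
This line replaces the information spectrum lemma of \cite{OS23} and
the minimization over types. The bound on $\E[w]$ takes three entropy
inequalities and Jensen's inequality, and needs no recursion.
Section~\ref{sec:main} and Appendix~\ref{apd:key} contain the whole
proof of Theorem~\ref{th:main}.

Several ingredients are borrowed. The form of the cipher and the choice
of one hash function for all types are as in \cite{OS23}, following
Hayashi \cite{H11} and Hayashi and Matsumoto \cite{HM16}. The change of
measure is the method of Gu and Effros \cite{GE09} and Tyagi and
Watanabe \cite{TyW20}. The closest work is that of Takeuchi and
Watanabe \cite{TaW22}, who used it to determine the strong converse
exponent of the one helper problem and, in later versions, applied the
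result to privacy amplification. Our auxiliary variable and entropy
inequalities are theirs, adapted to fractional lists, and we claim no
novelty for an improved exponent when the distribution is known. What
we add is the reduction above, a direct passage to the exponent
function used in \cite{OS23}, and the treatment of the quantifiers.

\section{Problem Formulation}

\subsection{Preliminaries}

Let $\cX$ be a finite field with addition $\oplus$ and subtraction
$\ominus$, let $\cZ$ be a finite set, and put $\kappa:=|\cX||\cZ|$.
Logarithms are natural. The plaintext $X^n$ has distribution $p_X^n$ on
$\cX^n$. The key $K^n$ and the side-channel output $Z^n$ have joint
distribution $p_{KZ}^n$ on $\cX^n\times\cZ^n$, and this pair is
independent of $X^n$. We omit the block length $n$ from the names of
maps.

\subsection{Basic System Description}

\noindent\underline{\it Encryption and decryption:}
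A \emph{cipher} is a pair of maps $\Phi:\cX^n\times\cX^n\to\cX^m$ and
$\Psi:\cX^n\times\cX^m\to\cX^n$ such that, for some source code
$\phi:\cX^n\to\cX^m$, $\psi:\cX^m\to\cX^n$,
\[
\Psi(k^n,\Phi(k^n,x^n))=\psi(\phi(x^n))\quad\text{for all }k^n,x^n.
\]
Let $\cD:=\{x^n:\psi(\phi(x^n))=x^n\}$. A cipher \emph{of rate $R$} has
\begin{equation}
m=\lfloor nR/\log|\cX|\rfloor .
\label{eq:m}
\end{equation}
Thus $L:=|\cX|^m$ satisfies $\e^{nR}/|\cX|<L\leq\e^{nR}$.

\noindent\underline{\it The adversary:}
The adversary sees the ciphertext and $M:=\varphi_\A(Z^n)$. The encoder
$\varphi_\A:\cZ^n\to\cM$ is \emph{of rate $R_\A$} if
$|\cM|\leq\e^{nR_\A}$.

\begin{remark}
In \cite{OS23} the rate condition is $(m/n)\log|\cX|\in[R-1/n,R]$. For
$|\cX|\geq3$ no such integer $m$ need exist. If one exists, then
(\ref{eq:m}) satisfies the condition. That paper also takes $\phi$ onto
and $\psi$ one-to-one. Our codes have these properties whenever that is
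possible, namely for $m\leq n$.
\end{remark}

\subsection{Reliability and Security Criteria}

The error probability is $p_{\rm e}:=\Pr\{X^n\notin\cD\}$. The leakage
to a given encoder is the maximum mutual information of \cite{OS22},
\[
\Delta(\varphi_\A,\Phi|p_{KZ}^n):=
\max I\bigl(\Phi(K^n,\overline{X}^n);\overline{X}^n\bigm|M\bigr),
\]
where $\overline{X}^n$ ranges over the random variables on $\cX^n$ that
are independent of $(K^n,Z^n)$. We write
$\Delta_\A(R_\A,\Phi|p_{KZ}^n)$ for the maximum of this quantity over
all encoders of rate $R_\A$.

\section{Previous Results}

\subsection{Exponent Functions}

The reliability exponent is
\[
E(R|p_X):=\min_{P:\,H(P)\geq R}D(P\|p_X),
\]
with $\min\emptyset=\infty$. For secrecy, consider distributions
$q=q_{UZ}\,p_{K|Z}$, where $U$ has a finite alphabet $\mathcal U$ and
$q_Z\ll p_Z$. For $(\mu,\alpha)\in[0,1]^2$ put $\bar\mu:=1-\mu$,
$\bar\alpha:=1-\alpha$, and
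\begin{align*}
\omega_q(u,z,k)&:=\bar\alpha\log\frac{q_Z(z)}{p_Z(z)}
 +\alpha\mu\log\frac{q_{Z|U}(z|u)}{p_Z(z)}\\
&\qquad+\alpha\bar\mu\log\frac{1}{q_{K|U}(k|u)},\\
\Omega^{(\mu,\alpha)}(p_{KZ})&:=
 \min_{q:\,|\mathcal U|\leq|\cZ|}
 \bigl\{-\log\E_q[\e^{-\omega_q}]\bigr\},\\
\Gamma(\mu,\alpha)&:=\Omega^{(\mu,\alpha)}(p_{KZ})
 -\alpha(\mu R_\A+\bar\mu R).
\end{align*}
The exponent $F$ of \cite{O19} and the exponent $G$ of \cite{OS23} are
given by
\begin{align*}
F(R_\A,R|p_{KZ})&:=\sup_{\mu,\alpha}
 \frac{\Gamma(\mu,\alpha)}{2+\alpha\bar\mu},\\
G_0(R_\A,R|p_{KZ})&:=\sup_{\mu,\alpha}
 \frac{\Gamma(\mu,\alpha)}{2+3\alpha\bar\mu},\\
G(R_\A,R|p_{KZ})&:=\inf_{\tilde p}
 \bigl\{G_0(R_\A,R|\tilde p)+D(\tilde p\|p_{KZ})\bigr\},
\end{align*}
where $\tilde p$ ranges over the distributions on $\cX\times\cZ$. (In
\cite{OS23} the letter $G$ serves for both $G_0$ and $G$.) We often
omit the arguments $(R_\A,R|p_{KZ})$.

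The one helper region $\mathcal R_{\rm AKW}(p_{KZ})$ of
\cite{AK75,W75} consists of the pairs with $R_\A\geq I(Z;U)$ and
$R\geq H(K|U)$ for some Markov chain
$U\leftrightarrow Z\leftrightarrow K$. Oohama \cite{O19} showed that
$F>0$ outside this region. Only Corollary~\ref{cor:region} uses this
fact.

\subsection{The Universal Coding Theorem as Printed}

Theorem~3 of \cite{OS23} asserts the following. Given
$\gamma,R_\A,R>0$, there is a sequence of ciphers of rate $R$ such
that, for all $n\geq n_0(\gamma)$ and all $(p_X,p_{KZ})$,
\begin{align}
p_{\rm e}&\leq(n+1)^{|\cX|}\e^{-nE(R-\gamma|p_X)},
\label{eq:rel}\\
\Delta_\A(R_\A,\Phi|p_{KZ}^n)&\leq7nR\,(n+1)^{16\kappa/5}\e^{-nG}.
\label{eq:printed}
\end{align}
The cipher is obtained in the proof of \cite[Proposition~2]{OS23} by
averaging a quantity that involves $\varphi_\A$. It therefore depends
on $\varphi_\A$, and that argument addresses $\Delta$ rather than
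$\Delta_\A$.

\section{Main Results}

We first show that this dependence cannot be removed in general.

\begin{proposition}\label{pro:counter}
Let $K$ be uniform on $\cX=\cZ$ and let $Z=K$.
\begin{itemize}
\item[a)] If $\e^{nR_\A}\geq4$, every cipher with $|\cD|\geq2$ has
$\Delta_\A(R_\A,\Phi|p_{KZ}^n)\geq\frac12\log2$.
\item[b)] If $R_\A+R<\log|\cX|$, then $G(R_\A,R|p_{KZ})>0$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{apd:counter}. For $\gamma<R$, the bound
(\ref{eq:rel}) applied to point masses puts every constant sequence in
$\cD$. Hence, at the rates in part b), (\ref{eq:rel}) and
(\ref{eq:printed}) are incompatible for large $n$.

To state the positive results, define
\begin{align*}
F^*(R_\A,R|p_{KZ})&:=\sup_{\mu,\alpha}
 \frac{\Gamma(\mu,\alpha)}{1+\alpha\bar\mu},\\
B=B(p_{KZ})&:=-\log\sum_z\Bigl(\sum_k p_{KZ}(k,z)^2\Bigr)^{1/2}.
\end{align*}
The number $2B$ is Arimoto's conditional entropy of order two.

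\begin{property}\label{pr:exp}$\quad$
\begin{itemize}
\item[a)] $F^*\geq F$ and $F^*\geq2G_0\geq2G\geq0$.
\item[b)] $G\leq\frac15\max\{H(K)-R,0\}$.
\item[c)] $B>0$ if and only if $H(K|Z)>0$.
\end{itemize}
\end{property}

\begin{IEEEproof}
Since $\Gamma(\mu,0)=0$, each supremum may be restricted to
$\Gamma\geq0$. Comparing denominators and taking $\tilde p=p_{KZ}$
gives a). With $U$ constant and $q_Z=p_Z$, Jensen's inequality gives
$\Omega^{(\mu,\alpha)}\leq\alpha\bar\mu H(K)$, and b) follows. Part c)
is the equality case of
$\|p_{KZ}(\cdot,z)\|_2\leq\|p_{KZ}(\cdot,z)\|_1$.
\end{IEEEproof}

From now on, $n_0(\gamma)$ is an integer such that
$|\cX|(n+1)^{|\cX|}\leq\e^{n\gamma}$ for all $n\geq n_0(\gamma)$.

\begin{theorem}\label{th:main}
Let $R_\A,R>0$ and $n\geq1$, and fix an encoder $\varphi_\A$ of rate
$R_\A$. There is a cipher of rate $R$ such that, for all
$(p_X,p_{KZ})$, the bound (\ref{eq:rel}) holds whenever
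$n\geq n_0(\gamma)$, and
\begin{equation}
\Delta(\varphi_\A,\Phi|p_{KZ}^n)\leq2nR\,(n+1)^{2\kappa}\e^{-nF^*}.
\label{eq:main}
\end{equation}
\end{theorem}

By Property~\ref{pr:exp} part a), the right side of (\ref{eq:main}) is
always smaller than that of (\ref{eq:printed}).

\begin{theorem}\label{th:all}
Let $R>0$ and $n\geq1$. There is a cipher of rate $R$ such that, for
all $R_\A>0$ and all $(p_X,p_{KZ})$, the bound (\ref{eq:rel}) holds
whenever $n\geq n_0(\gamma)$, and
\begin{align}
&\Delta_\A(R_\A,\Phi|p_{KZ}^n)\notag\\
&\quad\leq2nR\,(n+1)^{\kappa}\bigl(\e^{-nF^*/2}+\e^{-nB}\bigr).
\label{eq:all}
\end{align}
In particular, this cipher satisfies (\ref{eq:printed}) whenever
$G\leq B$.
\end{theorem}

Theorem~\ref{th:all}, Property~\ref{pr:exp} and the positivity of $F$
give the following corollary.

\begin{corollary}\label{cor:region}
For each $R>0$ there is one sequence of ciphers of rate $R$ for which
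$p_{\rm e}$ and $\Delta_\A$ decay exponentially whenever $R>H(X)$,
$(R_\A,R)\notin\mathcal R_{\rm AKW}(p_{KZ})$ and $H(K|Z)>0$.
\end{corollary}

\begin{remark}
By Property~\ref{pr:exp} part b), $G\leq B$ holds if $R\geq H(K)-5B$.
For a uniform binary key and a binary symmetric side channel with
crossover probability in $[0.15,0.85]$, this covers all rates.
Proposition~\ref{pro:counter} shows that the term $\e^{-nB}$ cannot be
deleted from (\ref{eq:all}). We do not claim that $B$ is optimal, and
we do not decide (\ref{eq:printed}) when $0<B<G$.
\end{remark}

\section{Proof of Theorem \ref{th:main}}\label{sec:main}

\subsection{Types of Sequences}

The type of a sequence is its empirical distribution. We need only the
following elementary facts \cite[Chapter~2]{CK11}.

\begin{lemma}\label{lem:types}
Sequences in $\mathcal Y^n$ have at most $(n+1)^{|\mathcal Y|}$ types.
The class of sequences of type $t$ has at most $\e^{nH(t)}$ elements.
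Every product distribution $p^n$ is constant on this class and gives it
probability at most $\e^{-nD(t\|p)}$.
\end{lemma}

\subsection{Coding Scheme}\label{sec:scheme}

\noindent\underline{\it Source code:}
Let $\cD$ consist of the $\min\{L,|\cX|^n\}$ sequences whose types have
the smallest entropies, with ties broken arbitrarily. Take $\phi$
one-to-one on $\cD$, and let $\psi:\cX^m\to\cD$ invert it there. For
$n\geq n_0(\gamma)$, at most
$(n+1)^{|\cX|}\e^{n(R-\gamma)}\leq L$ sequences have a type of entropy
below $R-\gamma$, so all of them lie in $\cD$. Summing the
probabilities of the other types gives (\ref{eq:rel}).

\noindent\underline{\it Encryption:}
For a map $f:\cX^n\to\cX^m$, to be chosen below, set
\begin{align*}
\Phi(k^n,x^n)&:=f(k^n)\oplus\phi(x^n),\\
\Psi(k^n,c^m)&:=\psi(c^m\ominus f(k^n)).
\end{align*}
The ciphertext has entropy at most $\log L$, and its entropy given
$(\overline{X}^n,M)$ is $H(f(K^n)|M)$. Hence
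\begin{equation}
\Delta(\varphi_\A,\Phi|p_{KZ}^n)\leq\log L-H(f(K^n)|M).
\label{eq:deficit}
\end{equation}

\noindent\underline{\it Hashing:}
The next estimate is standard, cf.\ \cite{H11,SO19}. Let
$\mathbf E$ denote the average over all linear maps $f:\cX^n\to\cX^m$.

\begin{lemma}\label{lem:hash}
If $Y$ has distribution $r$ on $\cX^n$, then
\[
\mathbf E[\log L-H(f(Y))]\leq2nR\sum_y r(y)\min\{1,Lr(y)\}.
\]
\end{lemma}

\begin{IEEEproof}
We may assume $L\geq2$, so that $2nR\geq1$. Two distinct points have
the same image with probability $1/L$. By Jensen's inequality, the left
side is
\begin{align*}
&\sum_y r(y)\,\mathbf E\log\Bigl(L\sum_{y':f(y')=f(y)}r(y')\Bigr)\\
&\quad\leq\sum_y r(y)\log\bigl(1+(L-1)r(y)\bigr).
\end{align*}
The last logarithm is at most
$\min\{nR,Lr(y)\}\leq2nR\min\{1,Lr(y)\}$.
\end{IEEEproof}

\subsection{A Key Proposition}

Call $w:\cX^n\times\cM\to[0,1]$ a \emph{fractional list} if
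$\sum_{k^n}w(k^n,a)\leq\e^{nR}$ for every $a\in\cM$. For example,
$\min\{1,Lr(k^n|a)\}$ is a fractional list for every conditional
distribution $r$.

\begin{proposition}\label{pro:key}
Let $(K^n,Z^n)\sim p_{KZ}^n$ and $M=\varphi_\A(Z^n)$, where
$\varphi_\A$ is of rate $R_\A$. Every fractional list $w$ satisfies
\[
\E[w(K^n,M)]\leq\e^{-nF^*(R_\A,R|p_{KZ})}.
\]
\end{proposition}

The proof is in Appendix~\ref{apd:key}. The point is that $w$ need not
be related to $p_{KZ}$.

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Let $T$ be the joint type of $(K^n,Z^n)$. Given $T=t$, this pair is
uniform on the class of type $t$, whatever $p_{KZ}$ is. Let $\E_t$,
$H_t$ and $r_t(k^n|a)$ denote expectation, entropy and the conditional
distribution of $K^n$ given $M=a$ under this uniform distribution. If
$a$ does not occur, choose $r_t(\cdot|a)$ arbitrarily. Put
\begin{align*}
\zeta_t(f)&:=\log L-H_t(f(K^n)|M)\geq0,\\
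w_t(k^n,a)&:=\min\{1,Lr_t(k^n|a)\}.
\end{align*}
The sum of $\zeta_t(f)/\mathbf E\zeta_t$ over the types with
$\mathbf E\zeta_t>0$ has average at most $(n+1)^\kappa$. For the other
types, $\zeta_t$ vanishes on all linear maps. Hence some linear $f$
satisfies
\begin{equation}
\zeta_t(f)\leq(n+1)^\kappa\,\mathbf E\zeta_t\quad\text{for all }t.
\label{eq:select}
\end{equation}
This choice does not involve $p_X$ or $p_{KZ}$. For every $p_{KZ}$,
\begin{align*}
&\Delta(\varphi_\A,\Phi|p_{KZ}^n)
 \sLeq{a}\sum_t\Pr\{T=t\}\,\zeta_t(f)\\
&\sLeq{b}2nR\,(n+1)^\kappa\sum_t\Pr\{T=t\}\,\E_t[w_t(K^n,M)]\\
&\sLeq{c}2nR\,(n+1)^\kappa\sum_t\E[w_t(K^n,M)]\\
&\sLeq{d}2nR\,(n+1)^{2\kappa}\e^{-nF^*}.
\end{align*}
Step (a) is (\ref{eq:deficit}) with the entropy further conditioned on
$T$. Step (b) uses (\ref{eq:select}) and Lemma~\ref{lem:hash} for each
$r_t(\cdot|a)$. Step (c) holds because $w_t\geq0$. Step (d) is
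Proposition~\ref{pro:key} together with the count of types.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:all}}

We keep the scheme of Section~\ref{sec:scheme} and
Proposition~\ref{pro:key}, and change only the choice of $f$. For
$y\in\mathbb R^{\cX^n}$ define
\begin{align*}
\delta_f(y)&:=\max_{S\subseteq\cX^m}\sum_{k^n}y(k^n)
 \Bigl(\mathbf 1\{f(k^n)\in S\}-\frac{|S|}{L}\Bigr),\\
\|y\|_*&:=\min_{y=y'+y''}\bigl\{\|y'\|_1+\sqrt L\,\|y''\|_2\bigr\}.
\end{align*}
The function $\delta_f$ is convex and positively homogeneous, and
$\|\cdot\|_*$ is a norm. For a distribution $y$, the number
$\delta_f(y)$ is the total variation distance between its image under
$f$ and the uniform distribution.

\begin{proposition}\label{pro:cone}
Let $v_1,\dots,v_N\in\mathbb R^{\cX^n}$ satisfy $\|v_j\|_2=1$, and let
$c\geq1$ satisfy $2c^2>\log(2N)$. There is a map $f:\cX^n\to\cX^m$ such
that, for every $y=\sum_j\lambda_jv_j$ with all $\lambda_j\geq0$,
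\[
\delta_f(y)\leq c\Bigl(\|y\|_*+\sum_j\lambda_j\Bigr).
\]
\end{proposition}

The proof, in Appendix~\ref{apd:cone}, combines the usual union bound
for a random function and a small family of sources (cf.\ \cite{TV00})
with Maurey's sampling argument \cite{P81}. The norm $\|\cdot\|_*$ is
the one used for tail bounds by Montgomery-Smith \cite{MS90}. Regula
and Cheng \cite{RC26} use related functionals for seeded privacy
amplification.

\begin{IEEEproof}[Proof of Theorem \ref{th:all}]
We may assume $L\geq2$. For each $z^n$, partition $\cX^n$ according to
the joint type of $(k^n,z^n)$. Let the $v_j$ be the normalized
indicators of the cells of all these partitions, so that
$N\leq|\cZ|^n(n+1)^\kappa$. Put $c:=(n+1)^{\kappa/2}\geq2$. Then
$2c^2\geq2+2n\kappa>\log(2N)$, and Proposition~\ref{pro:cone} gives a
map $f$ that depends only on $n$, $R$ and the alphabets.

Now fix any $p_{KZ}$ and any encoder of rate $R_\A$. The vector
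$p_{KZ}^n(\cdot,z^n)$ is a nonnegative combination of at most $c^2$
orthonormal vectors $v_j$. By the Cauchy--Schwarz inequality, its
coefficients sum to at most $c\|p_{KZ}^n(\cdot,z^n)\|_2$. Moreover,
$\sum_{z^n}\|p_{KZ}^n(\cdot,z^n)\|_2=\e^{-nB}$. Let $r_a$ be the
distribution of $K^n$ given $M=a$. Applying Proposition~\ref{pro:cone}
to
\[
\Pr\{M=a\}\,r_a=\sum_{z^n:\varphi_\A(z^n)=a}p_{KZ}^n(\cdot,z^n)
\]
and summing over $a$ gives
\begin{equation}
\E[\delta_f(r_M)]\leq c\,\E\|r_M\|_*+c^2\e^{-nB}.
\label{eq:tv}
\end{equation}

Write $r_a=y'+y''$, where $y'$ holds the entries larger than $1/L$.
Since $\|y'\|_1\leq1$,
\begin{align*}
\|r_a\|_*^2&\leq2\bigl(\|y'\|_1+L\|y''\|_2^2\bigr)\\
&=2\sum_{k^n}r_a(k^n)\min\{1,Lr_a(k^n)\}.
\end{align*}
Jensen's inequality and Proposition~\ref{pro:key} now give
\begin{equation}
\E\|r_M\|_*\leq\sqrt2\,\e^{-nF^*/2}\leq c\,\e^{-nF^*/2}.
\label{eq:norm}
\end{equation}

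Finally, convexity gives
$s\log s\leq\frac{L\log L}{L-1}\max\{s-1,0\}$ on $[0,L]$. Let $P$ be
the image of $r_a$ under $f$. Taking $s=LP(x^m)$ and averaging over
$x^m\in\cX^m$, we obtain $\log L-H(P)\leq2nR\,\delta_f(r_a)$. Together
with (\ref{eq:deficit}), (\ref{eq:tv}) and (\ref{eq:norm}), this proves
(\ref{eq:all}). The last assertion of the theorem follows from
$F^*/2\geq G$.
\end{IEEEproof}

\appendix

\subsection{Proof of Proposition \ref{pro:counter}}\label{apd:counter}

Part a) is a form of the familiar obstruction to security against
unrestricted leakage functions, cf.\ \cite{DDV10}.

\begin{IEEEproof}[Proof of part a)]
Take distinct $x_0^n,x_1^n\in\cD$. Both are decrypted correctly, so
their ciphertexts differ under every key. A uniformly random set
$S\subseteq\cX^m$ contains exactly one of the two ciphertexts with
probability $1/2$. Fix an $S$ for which this happens for at least half
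of the keys. Since $Z^n=K^n$, the adversary can store the two bits
\[
M=\bigl(\mathbf 1\{\Phi(K^n,x_i^n)\in S\}\bigr)_{i=0,1}.
\]
Let $\overline{X}^n$ be uniform on $\{x_0^n,x_1^n\}$. With probability
at least $1/2$ the two bits differ, and then $M$ and the ciphertext
determine $\overline{X}^n$. Hence $\Delta\geq\frac12\log2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part b)]
Take $(\mu,\alpha)=(1/2,1)$ and $\tilde p$ near $p_{KZ}$, so that
$\tilde p_Z>0$. In the definition of $\Omega^{(1/2,1)}(\tilde p)$, the
mean $\E_q[\e^{-\omega_q}]$ is the average over $u$ of
\[
\sum_{z,k}\tilde p(k|z)
\Bigl(s(z)\,\tilde p_Z(z)\sum_{z'}s(z')\tilde p(k|z')\Bigr)^{1/2},
\]
where $s=q_{Z|U}(\cdot|u)$. This expression is continuous in
$(s,\tilde p)$, and at $\tilde p=p_{KZ}$ it equals $|\cX|^{-1/2}$ for
every $s$. Since $s$ ranges over a compact set,
$\Omega^{(1/2,1)}(\tilde p)\to\frac12\log|\cX|$ as
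$\tilde p\to p_{KZ}$. Thus
$G_0(R_\A,R|\tilde p)\geq(\log|\cX|-R_\A-R)/8$ on a neighborhood of
$p_{KZ}$. Outside this neighborhood, $G_0\geq0$ and
$D(\tilde p\|p_{KZ})$ is bounded away from zero. Hence $G>0$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{pro:key}}\label{apd:key}

\noindent\underline{\it Change of measure:}
We may assume that $\E[w(K^n,M)]$ is positive, and write it as
$\e^{-n\theta}$. For the rest of the proof, let $(K^n,Z^n)$ have the
distribution
\[
Q(k^n,z^n):=\e^{n\theta}p_{KZ}^n(k^n,z^n)\,w(k^n,\varphi_\A(z^n)),
\]
still with $M=\varphi_\A(Z^n)$. Put
\[
d:=\tfrac1nD(Q\|p_{KZ}^n)=\theta+\tfrac1n\E\log w(K^n,M)\leq\theta.
\]
Each $\e^{-nR}w(\cdot,a)$ has total mass at most one, so
\[
H(K^n|M)\leq\E\log\frac{\e^{nR}}{w(K^n,M)}=n(R+\theta-d).
\]

\noindent\underline{\it Single letters:}
Let $J$ be uniform on $\{1,\dots,n\}$ and independent of $(K^n,Z^n)$.
As in \cite{TaW22}, set
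\[
U:=(J,M,K^{J-1},Z^{J-1}),\qquad(K,Z):=(K_J,Z_J).
\]
With $\ell:=-\E\log p_{KZ}(K,Z)$ we have $H(K^nZ^n)=n(\ell-d)$. The
chain rule gives
\begin{align*}
H(Z)+H(K|ZU)&\geq\tfrac1n[H(Z^n)+H(K^n|Z^n)]=\ell-d,\\
H(KZ|U)&=\tfrac1nH(K^nZ^n|M)\geq\ell-d-R_\A,\\
H(K|U)&\leq\tfrac1nH(K^n|M)\leq R+\theta-d.
\end{align*}
The first line uses that $M$ is a function of $Z^n$, and the second
uses $H(M)\leq nR_\A$.

\noindent\underline{\it Passage to $\Omega^{(\mu,\alpha)}$:}
Let $\pi$ be the distribution of $(U,Z,K)$. Put
$q:=\pi_{UZ}\,p_{K|Z}$ and
\[
b:=D(\pi\|q)=-H(K|ZU)-\E\log p_{K|Z}(K|Z).
\]
The three inequalities above yield, in turn,
\begin{align*}
b+\E_\pi\log\frac{q_Z}{p_Z}&=\ell-H(Z)-H(K|ZU)\leq d,\\
b+\E_\pi\log\frac{q_{Z|U}}{p_Z}&=\ell-H(KZ|U)\leq d+R_\A,\\
b+\E_\pi\log\frac1{q_{K|U}}&\sLeq{a}H(K|U)+2b\sLeq{b}d+R+\theta.
\end{align*}
Step (a) uses $D(\pi_{UK}\|q_{UK})\leq b$. Step (b) uses $b\leq d$,
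which follows from the first line because its expectation is a
divergence. Add the three lines with weights $\bar\alpha$, $\alpha\mu$
and $\alpha\bar\mu$, whose sum is one. By Jensen's inequality and
$d\leq\theta$,
\begin{align}
&-\log\E_q[\e^{-\omega_q}]
 \leq-\log\E_\pi\Bigl[\frac q\pi\,\e^{-\omega_q}\Bigr]
 \leq b+\E_\pi[\omega_q]\notag\\
&\qquad\leq(1+\alpha\bar\mu)\theta+\alpha(\mu R_\A+\bar\mu R).
\label{eq:jensen}
\end{align}

It remains to meet the bound on $|\mathcal U|$. With $q_{Z|U}$ and
$q_Z$ held fixed, $\E_q[\e^{-\omega_q}]$ is linear in $q_U$. The
admissible $q_U\geq0$ form a polytope defined by the $|\cZ|$ equations
$\sum_uq_U(u)q_{Z|U}(z|u)=q_Z(z)$. The maximum is attained at a vertex,
which has at most $|\cZ|$ nonzero entries. So the left side of
(\ref{eq:jensen}) is at least $\Omega^{(\mu,\alpha)}(p_{KZ})$. Hence
$\theta\geq\Gamma(\mu,\alpha)/(1+\alpha\bar\mu)$ for all
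$(\mu,\alpha)$, that is, $\theta\geq F^*$.
\hfill\IEEEQED

\subsection{Proof of Proposition \ref{pro:cone}}\label{apd:cone}

We use Hoeffding's inequality \cite{H63}: if independent centered
variables lie in intervals of lengths $l_i$, then for $s>0$ their sum
exceeds $s(\sum_il_i^2)^{1/2}$ with probability at most $\e^{-2s^2}$.

Choose the values $f(k^n)$ independently and uniformly. Fix $S$ and a
vector $y$, with a decomposition $y'+y''$ attaining $\|y\|_*$. In the
sum defining $\delta_f(y)$, the part $y'$ contributes at most
$\|y'\|_1$. The part $y''$ contributes more than $c\sqrt L\|y''\|_2$
with probability at most $\e^{-2c^2L}$. There are $2^L$ sets $S$ and at
most $N^L$ averages
\[
\hat y=(v_{j_1}+\dots+v_{j_L})/L.
\]
Since $(2N)^L\e^{-2c^2L}<1$, some $f$ satisfies
$\delta_f(\hat y)\leq c\|\hat y\|_*$ for all these averages. Fix such
an $f$.

Let $y=\sum_j\lambda_jv_j$. By homogeneity we may assume
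$\sum_j\lambda_j=1$. Draw $j_1,\dots,j_L$ independently according to
$\lambda$. Then $\E\hat y=y$ and $\E\|\hat y-y\|_2^2\leq1/L$. Convexity
of $\delta_f$ gives
\begin{align*}
\delta_f(y)&\leq\E[\delta_f(\hat y)]\leq c\,\E\|\hat y\|_*\\
&\leq c\bigl(\|y\|_*+\sqrt L\,\E\|\hat y-y\|_2\bigr)
 \leq c(\|y\|_*+1),
\end{align*}
which is the required bound.
\hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{SO19}
B.~Santoso and Y.~Oohama, ``Information theoretic security for Shannon
cipher system under side-channel attacks,'' \emph{Entropy}, vol.~21,
no.~5, 2019.

\bibitem{OS22}
Y.~Oohama and B.~Santoso, ``A framework for Shannon ciphers under
side-channel attacks: A strong converse and more,'' in \emph{Proc. IEEE
ISIT}, 2022.

\bibitem{O19}
Y.~Oohama, ``Exponential strong converse for one helper source coding
problem,'' \emph{Entropy}, vol.~21, no.~6, 2019.

\bibitem{WO12}
S.~Watanabe and Y.~Oohama, ``Privacy amplification theorem for bounded
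storage eavesdropper,'' in \emph{Proc. IEEE ITW}, 2012.

\bibitem{OS23}
Y.~Oohama and B.~Santoso, ``Universal coding for Shannon ciphers under
side-channel attacks,'' arXiv:2302.01314, 2023. Statements and
numbering refer to this text. See also ``Universal source encryption
under side-channel attacks,'' in \emph{Proc. IEEE ISIT}, 2024.

\bibitem{OS26}
Y.~Oohama and B.~Santoso, ``A framework of secure source coding using
mutual information security criterion: Universal coding, strong
converse theorem,'' arXiv:2605.04720, 2026.

\bibitem{H11}
M.~Hayashi, ``Exponential decreasing rate of leaked information in
universal random privacy amplification,'' \emph{IEEE Trans. Inf.
Theory}, vol.~57, no.~6, 2011.

\bibitem{HM16}
M.~Hayashi and R.~Matsumoto, ``Secure multiplex coding with dependent
and non-uniform multiple messages,'' \emph{IEEE Trans. Inf. Theory},
vol.~62, no.~5, 2016.

\bibitem{GE09}
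W.~Gu and M.~Effros, ``A strong converse for a collection of network
source coding problems,'' in \emph{Proc. IEEE ISIT}, 2009,
pp.~2316--2320.

\bibitem{TyW20}
H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure
arguments,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~2,
pp.~689--703, 2020.

\bibitem{TaW22}
D.~Takeuchi and S.~Watanabe, ``Tight exponential strong converse for
source coding problem with encoded side information,''
arXiv:2209.10275, 2022.

\bibitem{AK75}
R.~Ahlswede and J.~K\"orner, ``Source coding with side information and
a converse for degraded broadcast channels,'' \emph{IEEE Trans. Inf.
Theory}, vol.~21, pp.~629--637, 1975.

\bibitem{W75}
A.~D. Wyner, ``On source coding with side information at the decoder,''
\emph{IEEE Trans. Inf. Theory}, vol.~21, pp.~294--300, 1975.

\bibitem{CK11}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems
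for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.

\bibitem{TV00}
L.~Trevisan and S.~Vadhan, ``Extracting randomness from samplable
distributions,'' in \emph{Proc. IEEE FOCS}, 2000.

\bibitem{P81}
G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,''
\emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique,
1980--1981.

\bibitem{MS90}
S.~J. Montgomery-Smith, ``The distribution of Rademacher sums,''
\emph{Proc. Amer. Math. Soc.}, vol.~109, pp.~517--522, 1990.

\bibitem{RC26}
B.~Regula and H.-C. Cheng, ``Sharp one-shot bounds and optimal
exponents of universal randomness extraction,'' arXiv:2611.33270, 2026.

\bibitem{DDV10}
F.~Dav\`{\i}, S.~Dziembowski, and D.~Venturi, ``Leakage-resilient
storage,'' in \emph{Proc. Security and Cryptography for Networks},
2010.

\bibitem{H63}
W.~Hoeffding, ``Probability inequalities for sums of bounded random
variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30,
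1963.

\end{thebibliography}

\end{document}
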